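# Optimum Overflow Thresholds of Finite-State Encoders Allowing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a memoryless source with varentropy $V>0$, the second-order optimum overflow threshold under error probability $\varepsilon$ and overflow probability $\delta$, with $\varepsilon+\delta<1$, is known to be $\sqrt V Q^{-1}(\varepsilon+\delta)$. We ask how much memory the encoder needs to attain it. The source is known and has $m\ge2$ letters. The encoder reads $n$ letters in one pass, has $n^\sigma$ states, and may vary with time. The decoder is unrestricted. For Lebesgue-almost every source we determine the threshold at all but two values of $\sigma$. It is infinite for $\sigma<\frac14-\frac1{4m}$, takes the known value for $\sigma>\frac34-\frac1{2m}$, and equals $\sqrt VQ^{-1}(\delta/(1-\varepsilon))$ in between. We also give bounds for every nonuniform source, and show that a state constraint can separate the optimistic threshold of a memoryless source from the ordinary one.

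## I. Introduction

A variable-length code can fail through a decoding error, or through an overflow, in which the codeword is longer than a given threshold. For error-free codes, Kontoyiannis and Verdú [1] determined the smallest threshold up to third order, and Kosut and Sankar [2] did so for unknown memoryless sources. For codes allowing errors, the mean length was analyzed in [3], [4], and the first-order threshold by Saito and Matsushima [5].

Nomura and Yagi [6] obtained the first- and second-order thresholds for general sources. They depend on the error tolerance $\varepsilon$ and the overflow tolerance $\delta$ only through $\varepsilon+\delta$. For a memoryless source with entropy $H$ and varentropy $V$, the threshold is $nH+\sqrt nL+o(\sqrt n)$ with $L=\sqrt VQ^{-1}(\varepsilon+\delta)$, where $Q$ is the Gaussian tail function.

To attain this value, an encoder must spend its errors on sequences that would otherwise overflow. We determine how far this is possible for a one-pass, time-varying encoder with $n^\sigma$ states. For almost every source on $m$ letters we prove

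$$
L=\begin{cases}+\infty,&0\le\sigma<\sigma_1,\\[1mm] \sqrt V\,Q^{-1}\!\left(\dfrac{\delta}{1-\varepsilon}\right),&\sigma_1<\sigma<\sigma_2,\\[3mm] \sqrt V\,Q^{-1}(\varepsilon+\delta),&\sigma>\sigma_2,\end{cases}\tag{1.1}
$$

where

$$\sigma_1=\frac14-\frac1{4m},\qquad \sigma_2=\frac34-\frac1{2m}.$$

In the middle range, error-free compression is already second-order optimal. Yet no encoder can use its error tolerance better than by discarding the input at random. For $\varepsilon=0.1$ and $\delta=0.01$, this raises $L/\sqrt V$ from about $1.23$ to about $2.29$.

The exponent $\sigma_2$ arises from two tasks. Compression requires following the fractional part of the self-information, which takes about $n^{\sigma_1}$ states. Foreseeing an overflow requires following its size, which takes about $n^{1/2}$ states. The tasks can share memory, but for $m\ge3$ only in part: $\frac12<\sigma_2<\frac12+\sigma_1$.

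Two other lines of work are close to ours.

* The redundancy of lossless encoders with limited states or precision has been studied by Ziv and Lempel [7], Reznik [8], Duda [9] and Merhav [10]. Diophantine approximation of log-probabilities goes back to Khodak [11].
* Braverman, Garg and Woodruff [12] showed that polynomially many states are needed to detect a bias of order $n^{-1/2}$ in $n$ coin tosses. Braverman, Garg and Zamir [13] showed that this need begins at bias $n^{-1/3}$.

Neither line treats the trade-off between error and overflow, or the cost of counting while compressing. An added difficulty here is that the encoder's state need not reveal whether decoding will succeed.

Section II gives the definitions, and Section III derives finite blocklength bounds. Section IV proves (1.1). Section V treats optimistic thresholds, Section VI treats sources without an arithmetic condition, and Section VII concludes.

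## II. Finite-State Coding Allowing Errors

### A. Problem Setting

Let $\mathcal X=\{0,1,\dots,d\}$ and $m=d+1\ge2$. The letters $X_1,X_2,\dots$ are i.i.d. with a positive, nonuniform distribution $P$. The code alphabet is $\{1,\dots,K\}$ with $K\ge2$, and logarithms are to base $K$. Put $\imath(x^t)=-\log P^t(x^t)$, and let $H$ and $V>0$ be the mean and variance of $\imath(X_1)$.

We assume $\varepsilon,\delta\ge0$ and $\varepsilon+\delta<1$, and set $Q^{-1}(0)=+\infty$. The symbols $c,C$ denote positive constants that do not depend on $n$ or on the code.

**Definition 2.1.** An *$S$-state encoder* of blocklength $n$ has at most $S$ states, including a fixed initial state $s_0$. At time $t=1,\dots,n$ it moves to the state $s_t=f_t(s_{t-1},x_t)$ and emits a finite, possibly empty word $g_t(s_{t-1},x_t)$. The codeword $\varphi_n(x^n)$ is the concatenation of these words. An *$S$-state code* is such an encoder together with an arbitrary decoder $\psi_n$.

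As in [6], no prefix condition is imposed. The maps $f_t,g_t$ may depend on $t,n,P,\varepsilon,\delta$, so only the working memory is charged. The encoder receives no signal from its output buffer. With $l$ the length of $\varphi_n(X^n)$, put

$$\varepsilon_n=\Pr\{\psi_n(\varphi_n(X^n))\ne X^n\},\qquad \delta_n(\eta)=\Pr\{l>\eta\}.$$

**Definition 2.2.** Given a sequence $S_n$, the *optimum threshold* $L(\varepsilon,\delta|S_n)$ is the infimum of all $L$ for which some sequence of $S_n$-state codes satisfies

$$\limsup_{n\to\infty}\varepsilon_n\le\varepsilon,\qquad\limsup_{n\to\infty}\delta_n(nH+\sqrt nL)\le\delta .$$

The *optimistic threshold* $L^*(\varepsilon,\delta|S_n)$ requires these conditions only along a common subsequence. Thus $L^*\le L$.

Write $|k|$ for the maximum norm of a vector, and $\|y\|$ for the distance from $y$ to $\mathbb Z$. Define $\alpha\in\mathbb R^d$ by $\alpha_x=\imath(x)-\imath(0)$ for $1\le x\le d$.

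**Definition 2.3.** The source is *Diophantine* if for every $\xi>0$ there is $c>0$ such that

$$\|k\cdot\alpha\|\ge c|k|^{-d-\xi}\qquad\text{for all }k\in\mathbb Z^d\setminus\{0\}.$$

**Remark 2.1.** Almost every source is Diophantine. Indeed, $P\mapsto\alpha$ is a diffeomorphism of the open simplex onto $\mathbb R^d$. The sets $\{\alpha\in[0,1)^d:\|k\cdot\alpha\|<|k|^{-d-\xi}\}$ have summable measures, so the Borel–Cantelli lemma applies.

### B. Previous Results

**Theorem 2.1** (Nomura and Yagi [6, Sec. VII]). Without a restriction on the encoder, the optimum and optimistic thresholds both equal $\sqrt VQ^{-1}(\varepsilon+\delta)$.

We also use two classical inequalities.

**Theorem 2.2** (Kolmogorov–Rogozin; see [14]). Let $\mathcal Q(Y,\lambda)=\sup_y\Pr\{y\le Y\le y+\lambda\}$. There is an absolute constant $C$ such that, for independent $Y_j$ and $0<\lambda\le A$,

$$\mathcal Q\Big(\sum_jY_j,A\Big)\le C\,\frac A\lambda\Big(\sum_j\big(1-\mathcal Q(Y_j,\lambda)\big)\Big)^{-1/2}.$$

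**Theorem 2.3** (Banaszczyk [15]). Suppose every nonzero vector of a full-rank lattice in $\mathbb R^d$ has Euclidean length at least $\mu$. Then every point of $\mathbb R^d$ is within distance $d/(2\mu)$ of the dual lattice.

## III. Finite Blocklength Bounds

### A. Upper Bound

A *tracker* is a time-varying automaton without output that has an absorbing *halting* state. Let $\tilde P$ be a positive distribution with self-information $\tilde\imath$. The tracker *follows* $\tilde P$ if, until it halts, the time $t$ and its state determine $\tilde\imath(x^t)$ modulo $1$.

**Theorem 3.1.** Given a tracker with $S_0$ states that follows $\tilde P$, there is an $S$-state code with $S\le CS_0\log(2nS_0)$, where $C$ depends only on $m$ and $K$, such that:

* if the tracker does not halt on $x^n$, then $x^n$ is decoded correctly and $l\le\tilde\imath(x^n)+\log S+2$;
* if it halts at time $t$, then $l\le\tilde\imath(x^{t-1})+1$.

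The proof adapts the merge-and-carry rule that Blume-Kohout, Croke and Gottesman [16] used for randomness extraction. Decoding runs backward, as in [9].

*Proof.* Let $\Lambda$ be the least positive integer such that $S:=K(\Lambda+2)S_0$ satisfies $mSK^{1-\Lambda}\le1/n$. Then $\Lambda\le C\log(2nS_0)$.

When the tracker halts, the encoder enters a dead state and emits nothing more. Every other state is reachable and has a label $(y,\beta)$, where $y$ is a tracker state and $\beta\le\Lambda$ is real. Its *weight* is $K^{-\beta}$. At each time $t$ we maintain four properties of these states.

1. Every $x^t$ leading to a state labeled $(y,\beta)$ drives the tracker to $y$ and has produced $\tilde\imath(x^t)-\beta$ symbols.
2. At most $K-1$ states share a label.
3. The state and the output so far determine $x^t$.
4. The total weight is at most $1+t/n$.

By property 4, $\beta\ge-1$. By property 1, $y$ determines $\beta$ modulo $1$. Hence each $y$ occurs in at most $\Lambda+2$ labels, and $S$ states suffice.

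At time $0$ there is one state, with $\beta=0$. To advance one step, consider each pair of a state labeled $(y,\beta)$ and a letter $x$ that takes the tracker to a non-halting state $y'$. Create for it an item labeled $(y',\beta+\tilde\imath(x))$. Since $\tilde P$ sums to one, the total weight does not increase.

If the second coordinate of an item exceeds $\Lambda$, let the item emit dummy symbols, each lowering that coordinate by one, until it lies in $(\Lambda-1,\Lambda]$. This adds at most $mSK^{1-\Lambda}\le1/n$ to the total weight.

Next, as long as $K$ items share a label $(y',\beta')$, let the $i$th of them emit the symbol $i$, and merge them into one item labeled $(y',\beta'-1)$. Merging preserves weight. The items left at the end are the new states.

Properties 1, 2 and 4 hold by construction. Each new state is the root of a merge tree. Reading the output backward leads from this root to a leaf, which identifies the previous state, the last letter and the number of dummy symbols. Property 3 follows by induction.

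At time $n$, an encoder that is not dead also emits the name of its new state in $\lceil\log S\rceil$ symbols. The claims follow from properties 1 and 3 and $\beta\ge-1$. ∎

### B. Bounds for the Converse

Fix an $S$-state code with $n=JT$, a threshold $\eta\ge1$, integers $1\le B\le W\le J$, and a real $R\ge1$. We divide time into consecutive intervals at three nested scales:

* $J$ *blocks* $\mathbf X_1,\dots,\mathbf X_J$, each of $T$ letters;
* $W$ *windows*, each of at most $2J/W$ blocks;
* $B$ *segments*, each of at most $2W/B$ windows and hence at most $4n/B$ letters.

Let $r_j$ be the number of symbols emitted during block $j$, minus $\imath(\mathbf X_j)$. For a window $w$, let $r(w)=\sum_{j\in w}r_j$.

The states $M_0,\dots,M_J$ at block boundaries form a Markov chain with kernels $p_j(s'|s)$. A transition is *light* if $p_j(s'|s)\le1/R$, and *heavy* otherwise. A pair $(j,s)$ is *wide* if its light transitions have total probability at least $1/2$, and *narrow* otherwise. Step $j$ is called wide or narrow according to $(j,M_{j-1})$.

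Consider a decoder that is told the state at the end of each segment and the output of each segment. In each segment it chooses the most probable consistent content, breaking ties in a fixed order. Let $D_b$ be the event that it is correct in segment $b$. This event depends only on the initial state and the content of that segment. Put

$$D=D_1\cap\dots\cap D_B,\qquad G=D\cap\{l\le\eta\}.$$

The sequences consistent with the observation form a Cartesian product, so this is a maximum a posteriori decoder. Therefore

$$\Pr\{D\}\ge1-\varepsilon_n,\qquad\delta_n(\eta)\ge\Pr\{D\}-\Pr\{G\}.\tag{3.1}$$

The first lemma is the usual information-spectrum counting argument (cf. [6, Sec. III]).

**Lemma 3.1.** For every $a>0$ and every window $w$,

$$\Pr\{G,\ \imath(X^n)>\eta+a\}\le\big(S(\eta+1)\big)^BK^{-a},\tag{3.2}$$

$$\Pr\{G,\ r(w)<-a\}\le S(\eta+1)K^{-a}.\tag{3.3}$$

*Proof.* A sequence in $G$ is determined by $B$ states, $B$ lengths and at most $\eta$ symbols. Thus $|G|\le(S(\eta+1))^BK^\eta$, which gives (3.2).

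For (3.3), fix all letters outside $w$. Two contents of $w$ with the same final state and the same output give the decoder the same observation, so at most one of them lies in $D$. If $l_w$ is the output length in $w$, it follows that $\sum K^{-l_w}\le S(\eta+1)$, summed over the contents in $G$. A content with $r(w)<-a$ has probability less than $K^{-l_w-a}$. ∎

The next lemma shows that a window with small redundancy has few heavy transitions.

**Lemma 3.2.** Suppose $0<\lambda\le1$ and

$$\sup_y\Pr\{\imath(X^T)\in[y,y+\lambda]+\mathbb Z\}\le\frac1{2R}.\tag{3.4}$$

Let $N_w$ be the number of heavy transitions in window $w$. Then, for $A\ge1$,

$$\mathbb E\big[N_w\mathbf 1\{|r(w)|\le A\}\big]\le C\,\frac A\lambda\sqrt{J/W}.$$

*Proof.* Given $M_0,\dots,M_J$, the blocks are independent, and $\mathbf X_j$ has the law $P^T$ conditioned on an event of probability $p_j(M_j|M_{j-1})$. At a heavy transition this law is at most $RP^T$. Since output lengths are integers, (3.4) then gives $\mathcal Q(r_j,\lambda)\le1/2$ conditionally.

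By Theorem 2.2, when $N_w\ge1$ the conditional probability that $|r(w)|\le A$ is at most $C(A/\lambda)N_w^{-1/2}$. Multiply by $N_w$ and use $N_w\le2J/W$. ∎

We now bound how much a prediction can change during wide steps. Comparing the mean distance between two independent copies with the second moment is an idea from the overhang bound of Paterson, Peres, Thorup, Winkler and Zwick [17]. A cube root also appears in [13]. The important point here is that $S$ is divided by $R$.

**Lemma 3.3.** Start the chain from any state at time $j_0$. Let $j_0<j_1\le J$, and let $h$ be a $[0,1]$-valued function of the state. Define

$$v_j(s)=\mathbb E[h(M_{j_1})|M_j=s],\qquad\Delta_j(s)=\sum_{s'}p_j(s'|s)\,|v_j(s')-v_{j-1}(s)|.$$

Then

$$\sum_{j=j_0+1}^{j_1}\mathbb E\big[\Delta_j(M_{j-1})\mathbf 1\{\text{step $j$ is wide}\}\big]\le4\,(JS/R)^{1/3}.$$

*Proof.* For each $j$, list the states in nondecreasing order of $v_j$ and mark every $\lceil R/8\rceil$th state. At most $8S/R$ states are marked.

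Let $(j,s)$ be wide. Any run of unmarked states receives mass less than $1/8$ from the light transitions out of $s$. Hence there is a first marked state $u$ at which the cumulative light mass is at least $1/8$. The light mass strictly before $u$ is less than $1/4$. With $\theta=v_j(u)$, we obtain

$$\Pr\{v_j(M_j)\le\theta\,|\,M_{j-1}=s\}\ge\tfrac18,\qquad\Pr\{v_j(M_j)\ge\theta\,|\,M_{j-1}=s\}\ge\tfrac18.\tag{3.5}$$

Classify the wide pairs by $j$, by $u$, and by whether $v_{j-1}(s)\ge\theta$. There are at most $N:=16JS/R$ classes.

Take $(j,s)$ and $(j,s')$ in one class. Let $Y,Y'$ be the values of $v_j$ after independent transitions from $s,s'$. Their means are $y=v_{j-1}(s)$ and $y'=v_{j-1}(s')$. If $y,y'\ge\theta$, then by (3.5),

$$\mathbb E(Y-Y')^+\ge\Pr\{Y'\le\theta\}\,\mathbb E(Y-\theta)^+\ge\tfrac18\mathbb E(Y-y)^+=\tfrac1{16}\Delta_j(s).$$

Likewise $\mathbb E(Y'-Y)^+\ge\Delta_j(s')/16$. The identity $\mathbb E|U|-|\mathbb EU|=2\min(\mathbb EU^+,\mathbb EU^-)$ gives

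$$\mathbb E|Y-Y'|-|y-y'|\ge\tfrac18\min\{\Delta_j(s),\Delta_j(s')\}.\tag{3.6}$$

The case $y,y'<\theta$ follows by reflection. For any two states, the left side of (3.6) is nonnegative by Jensen's inequality.

For a class $\mathcal C$ belonging to step $j$, put

$$F_{\mathcal C}(t)=\Pr\{(j,M_{j-1})\in\mathcal C,\ \Delta_j(M_{j-1})>t\}.$$

Run two independent copies of the chain and sum (3.6) over the steps. Two i.i.d. variables in $[0,1]$ have mean distance at most $1/2$, so

$$\sum_{\mathcal C}\int_0^\infty F_{\mathcal C}(t)^2\,dt\le4.$$

The martingale $v_j(M_j)$ has orthogonal increments and final variance at most $1/4$, so

$$\sum_{\mathcal C}\int_0^\infty2tF_{\mathcal C}(t)\,dt\le\sum_j\mathbb E\,\Delta_j(M_{j-1})^2\le\tfrac14.$$

The sum to be bounded equals $\sum_{\mathcal C}\int_0^\infty F_{\mathcal C}(t)\,dt$. Split the integrals at $t_0$. The Cauchy–Schwarz inequality below $t_0$ and the last display above $t_0$ bound the sum by $\sqrt{4Nt_0}+1/(8t_0)$. With $t_0=N^{-1/3}/4$, this is $\frac32N^{1/3}\le4(JS/R)^{1/3}$. ∎

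Let $\mathbf X'_1,\dots,\mathbf X'_J$ be an independent copy of the blocks, and let $\mathcal F_j$ be generated by the first $j$ blocks of both copies. Put $Z_j=\imath(\mathbf X_j)-TH$ and $Z'_j=\imath(\mathbf X'_j)-TH$. Let $\hat Z_j=Z_j$ at wide steps and $\hat Z_j=Z'_j$ at narrow steps. Define

$$Z=\frac1{\sqrt n}\sum_jZ_j,\qquad\hat Z=\frac1{\sqrt n}\sum_j\hat Z_j.$$

Each $\hat Z_j$ is independent of $\mathcal F_{j-1}$ and has the law of $Z_1$. Hence $\hat Z$ has the law of $Z$. The next theorem bounds its dependence on successful decoding.

**Theorem 3.2.** For all real $\omega$ and all $\kappa>0$,

$$\Big|\mathbb E\big[\mathbf 1_De^{\mathrm i\omega\hat Z}\big]-\Pr\{D\}\,\mathbb Ee^{\mathrm i\omega\hat Z}\Big|\le C|\omega|\left(B^{-1/4}+\frac{B\kappa}{\sqrt n}\Big(\frac{JS}R\Big)^{1/3}+\frac J{\sqrt n}\,\mathbb E\big[|Z_1|\mathbf 1\{|Z_1|>\kappa\}\big]\right).\tag{3.7}$$

*Proof.* Put $e_j=e^{\mathrm i\omega\hat Z_j/\sqrt n}$. Let $U_b$ be the product of the $e_j$ in segment $b$, and let $u_b=\mathbb EU_b$. Let $\mathcal G_b$ be the field $\mathcal F_j$ at the end of segment $b$. Then $h_b=\Pr\{\bigcap_{b'>b}D_{b'}\,|\,\mathcal G_b\}$ is a function of the encoder's state at that time. We use

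$$\prod_bU_b-\prod_bu_b=\sum_b\Big(\prod_{b'<b}U_{b'}\Big)(U_b-u_b)\prod_{b'>b}u_{b'}.\tag{3.8}$$

Multiply by $\mathbf 1_D$ and take expectations. In the $b$th term, condition on $\mathcal G_b$ and write $\mathbf 1_{D_b}=1-\mathbf 1_{D_b^c}$. This bounds the left side of (3.7) by

$$\sum_b\mathbb E\Big|\mathbb E[h_b(U_b-u_b)|\mathcal G_{b-1}]\Big|+\sum_b\mathbb E\big[\mathbf 1_{D_1\cap\dots\cap D_{b-1}\cap D_b^c}\,|U_b-u_b|\big].\tag{3.9}$$

The events in the second sum are disjoint, so that sum is at most

$$\mathbb E\max_b|U_b-u_b|\le\Big(\sum_b\mathbb E|U_b-u_b|^4\Big)^{1/4}\le C|\omega|B^{-1/4}.$$

Here we used $\|U_b-u_b\|_{L^4}\le2\|U_b-1\|_{L^4}\le C|\omega|B^{-1/2}$. This follows from the fourth moment of a sum of at most $4n/B$ bounded, centered i.i.d. variables.

For the first sum, fix $b$ and put $Y_j=\mathbb E[h_b|\mathcal F_j]$. Expand $U_b-u_b$ over the blocks of the segment, as in (3.8). The $b$th summand in (3.9) is then at most $\sum_{j\in b}\mathbb E|\rho_j|$, where

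$$\rho_j=\mathbb E[Y_j(e_j-\mathbb Ee_j)|\mathcal F_{j-1}]=\mathbb E[(Y_j-Y_{j-1})(e_j-1)|\mathcal F_{j-1}].$$

At a narrow step, $e_j$ and $Y_j$ are conditionally independent, so $\rho_j=0$. At a wide step,

$$|\rho_j|\le\frac{|\omega|}{\sqrt n}\Big(\kappa\,\Delta_j(M_{j-1})+\mathbb E\big[|Z_1|\mathbf 1\{|Z_1|>\kappa\}\big]\Big),$$

with $\Delta_j$ as in Lemma 3.3 for $h=h_b$. Apply that lemma in each segment, conditionally on its initial state, and sum over $b$. ∎

## IV. Second-Order Optimum Threshold

**Theorem 4.1.** Let the source be Diophantine, and let $\sigma\ge0$ differ from $\sigma_1$ and $\sigma_2$. Then $L(\varepsilon,\delta|n^\sigma)$ and $L^*(\varepsilon,\delta|n^\sigma)$ are both given by (1.1).

The proof needs two lemmas. The first is the only place where the Diophantine condition is used. Write $k(x^t)\in\mathbb Z^d$ for the vector of counts of the letters $1,\dots,d$ in $x^t$, so that $\imath(x^t)=t\,\imath(0)+k(x^t)\cdot\alpha$.

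**Lemma 4.1.** Let the source be Diophantine.

(a) For every $\xi>0$ and all large $T$, condition (3.4) holds with $\lambda=T^{-d/2-\xi}$ and $R=cT^{d/2}$.

(b) As $N\to\infty$, there are an integer $1\le q\le N$ and $p\in\mathbb Z^d$ with $|\alpha-p/q|\le N^{-m/d+o(1)}$, such that every point of $\mathbb R^d$ is within $N^{-1/d+o(1)}$ of the lattice $\mathbb Z^d+\mathbb Z\,p/q$.

*Proof.* (a) By Hoeffding's inequality, $k(X^T)$ is within $\sqrt T\log T$ of its mean except with probability $O(T^{-d})$. The difference $k$ of two distinct count vectors in this range satisfies

$$\|k\cdot\alpha\|\ge c(2\sqrt T\log T)^{-d-\xi}>\lambda.$$

Hence at most one of them contributes to the event in (3.4). By Stirling's formula, each has probability $O(T^{-d/2})$.

(b) Dirichlet's theorem gives $q\le N$ and $p$ with $|q\alpha-p|\le CN^{-1/d}$. Let $k$ be a shortest nonzero vector, in the maximum norm, of

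$$\mathcal L=\{k\in\mathbb Z^d:k\cdot p\equiv0\pmod q\},$$

and put $\mu=|k|$. The pigeonhole principle gives $\mu^d\le q$. For every $\xi>0$,

$$c\mu^{-d-\xi}\le\|k\cdot\alpha\|\le\frac{C\mu}{qN^{1/d}}\le C\mu^{1-d}N^{-1/d}.$$

Thus $\mu\ge N^{1/d-o(1)}$ and $q\ge N^{1-o(1)}$, which gives the first claim. The dual of $\mathcal L$ is $\mathbb Z^d+\mathbb Z\,p/q$, so Theorem 2.3 gives the second. ∎

In the rest of this section, $z$ is a fixed real number and $\eta_n$ is any sequence with

$$\eta_n=nH+\sqrt{nV}z+o(\sqrt n).\tag{4.1}$$

**Lemma 4.2.** For an arbitrary source, let the integer $1\le q\le n$ and the vector $p\in\mathbb Z^d$ depend on $n$ and satisfy $|\alpha-p/q|=o(n^{-1/4})$.

(a) There are codes with $q\,n^{o(1)}$ states such that

$$\limsup\varepsilon_n\le\varepsilon,\qquad\limsup\delta_n(\eta_n)\le(1-\varepsilon)Q(z).$$

(b) Suppose also that $0<\chi\le n$ and $\gamma\in\mathbb Z^d+\mathbb Z\,p/q$ depend on $n$ and satisfy $\gamma/\chi\to\alpha$. Then there are codes with $q(1+\chi\sqrt n)\,n^{o(1)}$ states such that

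$$\limsup\varepsilon_n\le\varepsilon,\qquad\limsup\delta_n(\eta_n)\le(Q(z)-\varepsilon)^+.$$

*Proof.* Let $\tilde P(x)$ be proportional to $K^{-p_x/q}$, where $p_0=0$. A tracker that stores the residue $k(x^t)\cdot p\bmod q$ follows $\tilde P$.

With $\rho=|\alpha-p/q|$, we have $|\tilde\imath(x)-\imath(x)|\le2\rho$, and the relative entropy of $P$ with respect to $\tilde P$ is $O(\rho^2)$. For $t\le n$, the difference $\tilde\imath(X^t)-\imath(X^t)$ therefore has mean and variance $O(n\rho^2)=o(\sqrt n)$. So the length bounds of Theorem 3.1 hold with $\imath$ in place of $\tilde\imath$, up to a term that is $o(\sqrt n)$ in probability.

(a) The tracker also stores the letter counts until time $t_0=\lceil\log n\rceil$. It halts at that time if

$$\imath(X^{t_0})>t_0H+\sqrt{t_0V}\,Q^{-1}(\varepsilon).$$

The halting probability tends to $\varepsilon$, and a halted encoder emits $O(\log n)$ symbols. The halting event is independent of $X_{t_0+1},\dots,X_n$. The central limit theorem gives the claim.

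(b) Put $\gamma_0=0$. The tracker stores the residue and the counter

$$\Gamma_t=\chi^{-1}\sum_{i\le t}(\gamma_{X_i}-\mathbb E\gamma_{X_1}).$$

It halts as soon as $|\Gamma_t|>\sqrt n\log n$. By Kolmogorov's maximal inequality, this has probability $o(1)$.

Because $\gamma\in\mathbb Z^d+\mathbb Z\,p/q$, the residue determines $k(x^t)\cdot\gamma$ modulo $1$. Given $t$ and the residue, the counter thus lies in one coset of $\chi^{-1}\mathbb Z$. Hence the tracker needs at most $q(2\chi\sqrt n\log n+1)+1$ states.

The tracker also halts at time $t_1=n-\lceil n^{2/3}\rceil$ if $\Gamma_{t_1}>\sqrt{nV}Q^{-1}(\varepsilon)$. Since $\gamma/\chi\to\alpha$,

$$\frac{\Gamma_{t_1}-(\imath(X^n)-nH)}{\sqrt n}\to0$$

in mean square. The halting probability therefore tends to $\varepsilon$. Halting at $t_1$ and overflowing has probability $o(1)$, because $\eta_n-t_1H$ is of order $n^{2/3}$. The limiting overflow probability is thus at most the probability that a standard normal variable lies in $(z,Q^{-1}(\varepsilon)]$. ∎

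*Proof of Theorem 4.1.*

**(Direct Part.)** Take $\sigma_1<\nu<1/4$ and apply Lemma 4.1(b) with $N=\lceil n^\nu\rceil$. Since $\sigma_1=d/(4m)$, we have $|\alpha-p/q|=o(n^{-1/4})$.

If $\sigma>\sigma_1$, choose $\nu<\sigma$. Lemma 4.2(a) gives $L\le\sqrt VQ^{-1}(\delta/(1-\varepsilon))$.

Suppose $\sigma>\sigma_2$. As $\sigma_2=\frac12+\sigma_1(1-\frac1d)$, we can choose $\nu$ and $0<\xi<1$ with

$$\tfrac12+\nu\left(1-\tfrac1d\right)+\xi<\sigma.$$

Put $\chi=N^{-1/d}n^\xi$, and let $\gamma$ be a point of $\mathbb Z^d+\mathbb Z\,p/q$ nearest to $\chi\alpha$. By Lemma 4.1(b), $\gamma/\chi\to\alpha$. The codes of Lemma 4.2(b) have fewer than $n^\sigma$ states for large $n$, so $L\le\sqrt VQ^{-1}(\varepsilon+\delta)$.

**(Converse Part.)** For $\sigma>\sigma_2$ the converse is Theorem 2.1. Let $\sigma<\sigma_2$. We show that every sequence of $n^\sigma$-state codes satisfies

$$\delta_n(\eta_n)\ge(1-\varepsilon_n)Q(z)-o(1),\tag{4.2}$$

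and that, if $\sigma<\sigma_1$,

$$\delta_n(\eta_n)\ge1-\varepsilon_n-o(1).\tag{4.3}$$

These bounds pass to subsequences, so they give the required lower bounds on $L^*$.

Choose $0<\tau<1/(2m)$ close enough to $1/(2m)$ that

$$\sigma<\tfrac12+\tfrac{\tau(m-2)}2,\tag{4.4}$$

and also $\sigma<\tau d/2$ in the case $\sigma<\sigma_1$. Choose $\xi>0$ with $\tau(m/2+\xi)<1/4$. Put $T=\lceil n^\tau\rceil$.

We may assume that $T$ divides $n$. Otherwise, append fewer than $T$ new source letters and let the encoder write each with $\lceil\log m\rceil$ symbols. This preserves the error probability and shifts all lengths by the same amount $O(T)=o(\sqrt n)$, so the form (4.1) is preserved.

Apply Section III-B with $\eta=\eta_n$, $W=\lceil\sqrt n\rceil$ and $B=\lceil\log n\rceil$, and with $\lambda,R$ from Lemma 4.1(a).

*Step 1: narrow steps are rare on $G$.* Let $N_{\rm nar}$ count the narrow steps and $N_{\rm hv}$ the heavy transitions. We claim that

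$$\Pr\{G,\ N_{\rm nar}>\theta J\}\to0\qquad\text{for every }\theta>0.\tag{4.5}$$

By (3.3) with $a=3\log n$ and a union bound, the probability that $G$ holds and some window has $r(w)<-3\log n$ tends to zero. By Chebyshev's inequality, so does $\Pr\{\imath(X^n)<\eta_n-\sqrt n\log n\}$. On the rest of $G$,

$$\sum_w\big(r(w)+3\log n\big)\le4W\log n,$$

and every term is nonnegative. Put $A=\log^2n$. At most $4W/\log n$ windows then have $|r(w)|>A$, and they contain at most $8J/\log n$ blocks.

By Lemma 3.2, the expected number of heavy transitions in windows with $|r(w)|\le A$ is at most

$$CW\frac A\lambda\sqrt{\frac JW}\le CJ\,(\log^2n)\,T^{m/2+\xi}\,n^{-1/4}=o(J).$$

Hence $\Pr\{G,\ N_{\rm hv}>\theta J/4\}\to0$.

At a narrow step, the transition is heavy with conditional probability greater than $1/2$. The difference between $N_{\rm hv}$ and the sum of the conditional probabilities of heavy transitions has mean zero and variance at most $J$. So $N_{\rm hv}\ge N_{\rm nar}/2-\theta J/4$ with probability tending to one. This proves (4.5).

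If $\sigma<\sigma_1$, then $S<R/2$ for large $n$, so every step is narrow. Then (4.5) gives $\Pr\{G\}\to0$, and (3.1) gives (4.3).

*Step 2: $\hat Z$ is close to $Z$ on $G$.* The difference $Z-\hat Z$ is the sum of $(Z_j-Z'_j)/\sqrt n$ over the narrow steps. Whether step $j$ is narrow is determined by $\mathcal F_{j-1}$. Hence the sum restricted to the first $\lfloor\theta J\rfloor$ narrow steps has mean zero and variance at most $2\theta V$. By (4.5), for every $\zeta>0$,

$$\limsup\Pr\{G,\ |Z-\hat Z|>\zeta\}\le2\theta V/\zeta^2.$$

Since $\theta$ is arbitrary, this limit is zero.

*Step 3: $\hat Z$ is asymptotically independent of $D$.* Apply Theorem 3.2 with $\kappa=\sqrt T\log n$. The first term in (3.7) tends to zero, and so does the third by Hoeffding's inequality. The second is at most

$$C(\log^2n)\Big(\frac S{R\sqrt J}\Big)^{1/3}.$$

As $R\sqrt J$ is of order $n^{1/2+\tau(m-2)/2}$, this tends to zero by (4.4).

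*Step 4: conclusion.* Along any subsequence on which $\Pr\{D\}\to\pi$, Step 3 gives $\mathbb E[\mathbf 1_De^{\mathrm i\omega\hat Z}]\to\pi e^{-V\omega^2/2}$. By Lévy's continuity theorem, for every real $y$,

$$\Pr\{D,\ \hat Z\le\sqrt Vy\}=\Pr\{D\}(1-Q(y))+o(1).$$

By (3.2) with $a=n^{1/4}$, we have $\Pr\{G,\ Z>\sqrt Vy\}\to0$ for every $y>z$. By Step 2, the same holds for $\hat Z$. Letting $y\downarrow z$ gives

$$\Pr\{G\}\le\Pr\{D\}(1-Q(z))+o(1).$$

Together with (3.1), this proves (4.2). ∎

**Remark 4.1.** Since (4.2) and (4.3) hold for every sequence of codes, their $o(1)$ terms are uniform over codes. Both bounds are linear in the error and overflow probabilities. They therefore hold for randomized encoders as well, even with randomness shared with the decoder.

## V. Optimistic Optimum Thresholds

Without a state constraint, the optimum and optimistic thresholds of a memoryless source coincide [6]. Theorem 4.1 shows that this persists for almost every source. It does not persist for every source.

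**Theorem 5.1.** Let $m\ge3$, $\frac12<\sigma<\sigma_2$ and $\varepsilon,\delta>0$. For all $P$ in a dense $G_\delta$ subset of the open simplex,

$$L^*(\varepsilon,\delta|n^\sigma)=\sqrt VQ^{-1}(\varepsilon+\delta)<\sqrt VQ^{-1}\Big(\frac\delta{1-\varepsilon}\Big)\le L(\varepsilon,\delta|n^\sigma).$$

*Proof.* Write $\eta_n(P,z)=nH+\sqrt{nV}z$ and $z_0=Q^{-1}(\varepsilon+\delta)$. For integers $i\ge1$ and rational $z$, define two sets of sources.

* $P\in\mathcal A_i$ if, for some $n\ge i$, some $n^\sigma$-state code has $\varepsilon_n\le\varepsilon+1/i$ and $\delta_n(\eta_n(P,z_0))\le\delta+1/i$.
* $P\in\mathcal B_{i,z}$ if, for some $n\ge i$, every $n^\sigma$-state code has $\delta_n(\eta_n(P,z))\ge(1-\varepsilon_n)Q(z)-1/i$.

For fixed $n$, a sufficiently small change of $P$ moves the threshold by less than $1$ and changes the probabilities of all events by a uniformly small amount.

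If $\alpha\ne0$ is rational, apply Lemma 4.2(b) with fixed $q$, with $\gamma=p/q=\alpha$ and $\chi=1$, at the threshold $\eta_n(P,z_0)-1$. This shows that $P$ is an interior point of every $\mathcal A_i$. If $P$ is Diophantine, the uniform bound (4.2) at the threshold $\eta_n(P,z)+1$ shows that $P$ is an interior point of every $\mathcal B_{i,z}$.

Both kinds of source are dense. By Baire's theorem, the intersection of all these interiors is a dense $G_\delta$ set. On it, the sets $\mathcal A_i$ and Theorem 2.1 give the value of $L^*$, and the sets $\mathcal B_{i,z}$ give the bound on $L$. The strict inequality is equivalent to $\varepsilon(1-\varepsilon-\delta)>0$. ∎

## VI. Application to Arbitrary Memoryless Sources

Without an arithmetic condition, the transition to the unrestricted threshold lies between the exponents $1/2$ and $3/4$ whenever $\varepsilon>0$. Call $P$ *$K$-adic* if every $\imath(x)$ is an integer.

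**Theorem 6.1.** Let $P$ be any positive, nonuniform distribution on $\mathcal X$.

(a) If $S_n=o(\sqrt n)$, then $L^*(\varepsilon,\delta|S_n)\ge\sqrt VQ^{-1}(\delta/(1-\varepsilon))$.

(b) If $\sigma>3/4$, then $L(\varepsilon,\delta|n^\sigma)=\sqrt VQ^{-1}(\varepsilon+\delta)$.

(c) If $P$ is $K$-adic and $S_n\to\infty$, then

$$L(\varepsilon,\delta|S_n)=\begin{cases}\sqrt VQ^{-1}(\delta/(1-\varepsilon)),&S_n/\sqrt n\to0,\\ \sqrt VQ^{-1}(\varepsilon+\delta),&S_n/\sqrt n\to\infty.\end{cases}$$

*Proof.* (a) Use Section III-B with $T=R=1$ and $W=J=n$. Every step is wide, so $\hat Z=Z$. Take $\kappa=\max_x|\imath(x)-H|$. Let $B\to\infty$ slowly enough that $B\le\log n$ and $B(S_n/\sqrt n)^{1/3}\to0$. The right side of (3.7) tends to zero, and Step 4 above gives (4.2).

(b) Take $q=\lceil n^\nu\rceil$ with $\frac14<\nu<\min\{1,\sigma-\frac12\}$, and obtain $p$ by rounding $q\alpha$. Apply Lemma 4.2(b) with $\gamma=p/q$ and $\chi=1$. The converse is Theorem 2.1.

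(c) The lower bounds are (a) and Theorem 2.1. For the upper bounds, use a letter-by-letter prefix code with lengths $\imath(x)$, which needs no memory, and stop emitting upon halting.

In the first case, store the integer $\imath(x^t)$ until time $t_0$ and use the halting rule of Lemma 4.2(a). This takes $O(t_0)$ states, so we let $t_0\le\log n$ tend to infinity sufficiently slowly.

In the second case, store $\Gamma_t=\imath(x^t)-tH$ and halt if $|\Gamma_t|>S_n/3$. This takes at most $S_n$ states for large $n$, and such halting has probability $o(1)$. At time $t_1$, use the halting rule of Lemma 4.2(b). In both cases the error and overflow calculations of that lemma apply unchanged. ∎

## VII. Concluding Remarks

The exchange of error probability for overflow probability found in [6] has a definite cost in memory. For one-pass, time-varying encoders, almost every memoryless source on $m$ letters, and $\varepsilon>0$, the critical number of states is $n^{3/4-1/(2m)+o(1)}$. With $\varepsilon=0$ and $\delta>0$, it is only $n^{1/4-1/(4m)+o(1)}$.

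We have not determined the threshold at $\sigma=\sigma_1$ or $\sigma=\sigma_2$. The converse bounds also cover time-invariant encoders, but our constructions use the clock, so the critical exponents of that smaller class may be larger.
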